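\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\A}{\mathscr{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\vb}{\bm{b}}
\newcommand{\ve}{\bm{e}}
\newcommand{\vy}{\bm{y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}

\title{The Step-Size Window of Iterative Hard Thresholding\\ for Minimum $n$-Rank Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

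\begin{document}
\maketitle

\begin{abstract}
The iterative hard thresholding algorithm of Zhang, Yang and Huang recovers a low $n$-rank tensor by following each gradient step with the average of the truncated SVDs of all unfoldings. Each truncation sees only one mode. For an $N$-way tensor of side $n$ and ranks at most $r$, one therefore expects the algorithm to need about $D=rn^{N-1}$ measurements, although the number of parameters is only of order $d=rn+r^N$. In this paper, we show that the number needed is decided by the step size $\tau$. With $m\le D$ Gaussian measurements, the unmodified algorithm converges to the true tensor from almost every starting point whenever $Cd/m\le\tau\le cm/D$. This window opens at $m\asymp\sqrt{dD}$, which is of order $rn^{N/2}$ for $r^{N-1}\le n$, regardless of the condition number. Additionally, we prove that larger steps make the true tensor unstable and that, for rank one, smaller steps trap an open set of starting points. Thus, for rank one, both ends of the window are sharp up to constant factors.

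\medskip
\noindent\emph{Keywords:} iterative hard thresholding; low-$n$-rank tensor recovery; step size; sample complexity; proximal average
\end{abstract}

\section{Introduction}

A matrix of low rank can be reconstructed from few linear measurements $\vb=\A(X^*)\in\mathbb R^m$ by minimizing $\|\A(X)-\vb\|^2$ subject to $\rank(X)\le r$. Iterative hard thresholding (IHT) does this by alternating a gradient step with the truncated singular value decomposition $R_r$. For $n\times n$ matrices it succeeds with $O(rn)$ Gaussian measurements \cite{jmd,gm}. With the same number of measurements, the least squares problem has no spurious local minima \cite{gjz}.

For tensors the picture is less complete. Let $\X^*\in\mathbb R^{n\times\cdots\times n}$ have order $N\ge3$, let each unfolding $\X^*_{<i>}$ have rank at most $r$, and put
\[
d=rn+r^N,\qquad D=rn^{N-1}.
\]
Up to constants, $d$ counts the parameters of $\X^*$, while $D$ counts those of a tensor with a single low-rank unfolding. Minimizing a weighted sum of the nuclear norms of the unfoldings needs order $D$ measurements, no fewer than one unfolding alone \cite{mhwg,ojfeh}. A more balanced reshaping needs $O(r^{\lfloor N/2\rfloor}n^{\lceil N/2\rceil})$ \cite{mhwg}. IHT with the truncated higher-order SVD was analyzed in \cite{rss} under an additional hypothesis on its iterates. Nonconvex methods reach the order $n^{N/2}$ after a spectral initialization, at a price depending on the condition number $\kappa$ of $\X^*$. For $N=3$, the leading terms are $\kappa^4rn^{3/2}$ in \cite{hwz} and $\kappa^2r^{3/2}n^{3/2}$ in \cite{tmptc}. Luo and Zhang \cite{lz} treated overestimated ranks and gave low-degree evidence that efficient methods cannot go below $n^{N/2}$. (The preprint \cite{cmwx} announces a bound linear in $n$, which is at odds with this evidence.) Spurious local minima are absent when the tensor is fully observed \cite{fg}, whereas their expected number is exponential in the spiked tensor model \cite{bmmn}.

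Zhang, Yang and Huang \cite{zyh} introduced the \emph{minimum $n$-rank approximation} (MnRA) model
\begin{equation}\label{mnra}
\min_{\X}\ \|\A\X-\vb\|^2\quad\text{s.t.}\quad\rank(\X_{<i>})\le r\quad\forall\, i,
\end{equation}
and proposed to replace the projection onto its feasible set by an average of matrix projections. With equal weights, and with $\mathscr B_i$ denoting the $i$-th unfolding map, their iteration is
\begin{equation}\label{iht}
\X^{k+1}=\frac1N\sum_{i=1}^N\mathscr B_i^*R_r\mathscr B_i\bigl(\X^k-\tau\A^*(\A\X^k-\vb)\bigr).
\end{equation}
They derived it for $\tau\le\|\A\|^{-2}$ and studied its convergence for $\frac12<\tau<\frac32$. Their hypothesis is a restricted isometry property on all tensors with one low-rank unfolding, and it forces $m\ge D$. It is natural to ask whether averaging the projections is subject to the same barrier as averaging the nuclear norms, or whether (\ref{iht}) can profit from all modes at once.

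In this paper, we show that both happen, depending on the step size. Let $\A$ have independent $\mathcal N(0,1/m)$ entries. We prove that, with high probability, (\ref{iht}) converges to $\X^*$ from almost every starting point if
\begin{equation}\label{window0}
C\,\frac dm\ \le\ \tau\ \le\ c\,\frac{m}{m+D}
\end{equation}
(Theorem \ref{main}). Hence $O(\sqrt{dD})$ measurements suffice, which is $O(rn^{3/2}+r^2n)$ for $N=3$. No initialization procedure or condition number enters, and $r$ need only bound the true ranks. Conversely, for $\tau>4m/D$ and exact ranks, almost no starting point leads to $\X^*$ (Theorem \ref{large}). For $r=1$ and $Cn\le m\le cD$, steps lying a constant factor below both ends of (\ref{window0}) create traps (Theorem \ref{small}). For example, a rank-one tensor of order three requires about $n^2$ measurements under either step-size rule of \cite{zyh}, while $O(n^{3/2})$ are enough for an intermediate step $\tau\asymp n^{-1/2}$. Our rate of convergence is asymptotic: we do not bound the time spent near saddle points.

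The reason for the window is that the step size changes the function which the algorithm minimizes. The failure of the average to be a projection adds to (\ref{mnra}) a spectral term of weight $\tau$, and this term removes the spurious minima once $\tau$ exceeds $d/m$. That averaged proximal steps minimize a modified function is the proximal average principle of \cite{bglw,yzmx}. Deliberate smoothing of tensor landscapes was studied in \cite{adgm,bcr}, and the effect of an additional matrix observation in \cite{skuz}. Here the smoothing is already present in (\ref{iht}), and its strength is limited by the stability of the iteration.

Section 2 fixes the notation and lists the tools we quote. Section 3 identifies the function minimized by (\ref{iht}). Convergence inside the window is proved in Section 4, and failure outside it in Section 5. The last section gives conclusions.

\section{Preliminary knowledge}

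Throughout, $N\ge3$, $1\le r<n$ and $\mathbb T=\mathbb R^{n\times\cdots\times n}$. The letters $C,c$ denote positive constants depending only on $N$, which may change from line to line. The symbol $\|\cdot\|$ is the Euclidean norm for vectors and tensors, and the operator norm for matrices and operators. A tensor is \emph{$s$-rank} if all its unfoldings have rank at most $s$. The map $\A:\mathbb T\to\mathbb R^m$ has independent $\mathcal N(0,1/m)$ entries, $\X^*$ is $r$-rank, and $\vb=\A\X^*$. We write
\[
\delta=\sqrt{d/m},\qquad\mu=\sqrt{1+D/m},\qquad B=I-\tau\A^*\A .
\]

The letter $P$ stands for a tuple $(P_1,\dots,P_N)$ of orthogonal projections of rank $r$ on $\mathbb R^n$, and $Q_i=I-P_i$. A matrix with index $i$ acts on $\mathbb T$ through the $i$-mode product. Set
\[
\bar P=\frac1N\sum_{i=1}^NP_i=\sum_{j=0}^N\frac jN\,\Pi_j,\qquad\text{where}\quad
\Pi_j=\sum_{|S|=j}\ \prod_{i\in S}P_i\prod_{i\notin S}Q_i .
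\]
The $\Pi_j$ are mutually orthogonal projections with sum $I$, and the range of $\Pi_N$ consists of $r$-rank tensors. We call $P$ \emph{leading} for $\Y$ if it maximizes $\ip{\Y}{\bar P\Y}$. This means that each $P_i$ projects onto $r$ dominant left singular vectors of $\Y_{<i>}$.

Besides basic facts on the dimension of semialgebraic sets \cite[Section 2.8]{bcroy}, we use the following three results.
\begin{itemize}
\item[(T1)] (Hanson--Wright inequality \cite[Theorem 6.2.1]{v}.) If $\bm\xi$ is standard Gaussian and $M$ is a square matrix, then $|\bm\xi^\top M\bm\xi-\tr M|\le C(\|M\|_F\sqrt t+\|M\|t)$ with probability at least $1-2e^{-t}$.
\item[(T2)] (Talagrand's comparison inequality \cite[Corollary 8.6.3]{v}.) If a centered process indexed by a subset of $\mathbb R^m$ satisfies $\|V_{\bm s}-V_{\bm t}\|_{\psi_2}\le M\|\bm s-\bm t\|$, then $\mathbb E\sup V_{\bm t}\le CM\,\mathbb E\sup\ip{\bm\xi}{\bm t}$ with $\bm\xi$ standard Gaussian.
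\item[(T3)] (\cite[Theorem 2.9]{abs}.) Let $f$ be proper, lower semicontinuous and semialgebraic. Suppose that, for some $a,a'>0$ and all $k$, we have $f(x^k)-f(x^{k+1})\ge a\|x^{k+1}-x^k\|^2$ and the limiting subdifferential $\partial f(x^{k+1})$ has an element of norm at most $a'\|x^{k+1}-x^k\|$. If $(x^k,f(x^k))$ has a cluster point $(x,f(x))$, then $x^k\to x$.
\end{itemize}

\section{Iterative hard thresholding as a descent method}

In this section, we derive the objective function behind (\ref{iht}). In the above notation the algorithm reads as follows, with ties broken arbitrarily.

\begin{center}
\begin{tabular}{l}
\hline
\textbf{Algorithm 3.1} \ Averaged hard thresholding \cite{zyh}\\
\hline
\textbf{Input}: $\A,\ \vb,\ \X^0,\ r,\ \tau$\\
\qquad\textbf{for} $k=0,1,2,\dots$\\
\qquad\qquad $\Y^k=\X^k+\tau\A^*(\vb-\A\X^k)$\\
\qquad\qquad choose $P^{k+1}$ leading for $\Y^k$, and set $\X^{k+1}=\bar P^{k+1}\Y^k$\\
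\qquad\textbf{end}\\
\hline
\end{tabular}
\end{center}

Put $\kappa_j=j/(N-j)$ for $0\le j<N$, and define
\begin{equation}\label{phi}
\varphi_P(\X)=\sup_{\Y}\Bigl\{\ip\X\Y-\tfrac12\ip\Y{\bar P\Y}\Bigr\}-\tfrac12\|\X\|^2
=\begin{cases}\frac12\sum_{j=1}^{N-1}\|\Pi_j\X\|^2/\kappa_j,&\Pi_0\X=0,\\ +\infty,&\text{otherwise.}\end{cases}
\end{equation}
Our surrogate objective functions are
\[
\Phi_P(\X)=\tfrac12\|\A\X-\vb\|^2+\tfrac1\tau\varphi_P(\X),\qquad \Phi=\min_P\Phi_P,\qquad\varphi=\min_P\varphi_P .
\]
The first formula in (\ref{phi}) is jointly lower semicontinuous in $(P,\X)$, and $P$ ranges over a compact set. Hence $\Phi$ is lower semicontinuous. It is also semialgebraic.

Working in each range of $\Pi_j$, we see that $\varphi_P(\X)+\frac12\|\X-\Y\|^2$ is minimized at $\X=\bar P\Y$, with value $\frac12\ip\Y{(I-\bar P)\Y}$. So if $P$ is leading for $\Y$, then $\bar P\Y$ minimizes $\varphi+\frac12\|\cdot-\Y\|^2$, and
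\begin{equation}\label{value}
\varphi(\bar P\Y)=\varphi_P(\bar P\Y)=\tfrac12\ip\Y{(\bar P-\bar P^2)\Y}.
\end{equation}

\begin{lemma}\label{descent}
Let $\Phi_P(\X)<\infty$ and $\Y=\X+\tau\A^*(\vb-\A\X)$. Let $P'$ be leading for $\Y$, and $\X'=\bar P'\Y$. Then
\[
2\tau\bigl(\Phi_P(\X)-\Phi_{P'}(\X')\bigr)\ge\ip{\X'-\X}{B(\X'-\X)}+\ip\Y{(\bar P'-\bar P)\Y}.
\]
\end{lemma}

\begin{proof}
Expanding the squares gives
\[
\tau\|\A\X-\vb\|^2-\tau\|\A\X'-\vb\|^2=\|\X-\Y\|^2-\|\X'-\Y\|^2+\ip{\X'-\X}{B(\X'-\X)}.
\]
Add $2\varphi_P(\X)-2\varphi_{P'}(\X')$ and use the minimum value computed above.
\end{proof}

Next, we eliminate the components of $\X$ outside the range of $\Pi_N$. Put $\kappa_N=N$ and
\[
K_P=\sum_{j=1}^N\kappa_j\Pi_j,\qquad\Gamma_P=I+\tau\A K_P\A^*.
\]
With this choice, $\frac1N\le\kappa_{j+1}-\kappa_j\le N$ for $0\le j<N$. For $\Z\in\range\Pi_N$, define
\begin{equation}\label{reduced}
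\ve=\Gamma_P^{-1}(\vb-\A\Z),\qquad h(P,\Z)=\tfrac12\ip{\vb-\A\Z}{\ve},\qquad \X(P,\Z)=\Z+\tau K_P\A^*\ve .
\end{equation}
Note that $\vb-\A\X(P,\Z)=\ve$.

\begin{lemma}\label{elim}
We have $\Phi_P(\X(P,\Z))\le h(P,\Z)$, and $h(P,\Pi_N\X)\le\Phi_P(\X)$ for every $\X$. Consequently,
\[
g(P):=\min_\X\Phi_P(\X)=\min_\Z h(P,\Z).
\]
\end{lemma}

\begin{proof}
With $\G=\A^*\ve$, formula (\ref{phi}) gives $\Phi_P(\X(P,\Z))\le\frac12\|\ve\|^2+\frac\tau2\ip\G{K_P\G}=h(P,\Z)$. For the second inequality, let $\ve$ be arbitrary and $\G=\A^*\ve$. Then
\[
\tfrac12\|\vb-\A\X\|^2\ge\ip\ve{\vb-\A\X}-\tfrac12\|\ve\|^2,\qquad
\tfrac1\tau\varphi_P(\X)\ge\ip\G{\X-\Pi_N\X}-\tfrac\tau2\ip\G{K_P\G}.
\]
The right-hand sides add up to $\ip\ve{\vb-\A\Pi_N\X}-\frac12\ip\ve{\Gamma_P\ve}$, whose maximum over $\ve$ is $h(P,\Pi_N\X)$.
\end{proof}

Finally, call $\X$ a \emph{fixed point} if $\X=\bar P\Y$ for some $P$ leading for $\Y=\X+\tau\G$, where $\G=\A^*(\vb-\A\X)$. Applying $\Pi_j$ gives $\Pi_j\X=\tau\kappa_j\Pi_j\G$ for $j<N$, and $\Pi_N\G=0$. With $\Z=\Pi_N\X$, it follows from (\ref{value}) and Lemma \ref{elim} that
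\begin{equation}\label{fixed}
\X=\X(P,\Z),\qquad\Pi_N\A^*\ve=0,\qquad\Phi(\X)=h(P,\Z).
\end{equation}

\section{Convergence Results}

In this section, we prove that Algorithm 3.1 recovers $\X^*$ when
\begin{equation}\label{window}
\delta^2\le\eps\tau\quad\text{and}\quad\tau\mu^2\le\eps,
\end{equation}
where $\eps>0$ is a sufficiently small constant depending only on $N$. This is the window (\ref{window0}). It implies $\tau\le\eps$, $\mu\delta\le\eps$ and $\tau\mu\le\sqrt{\eps\tau}$. The constants $C,c$ never depend on $\eps$. We begin with the properties of $\A$ that we need.

\begin{definition}
An operator $L=L_1\otimes\cdots\otimes L_N$ on $\mathbb T$ is \emph{elementary} if at least one $L_i$ has rank at most $2r$ and norm at most $1$, and every other factor is either of this kind or the identity. For any operator $L$ on $\mathbb T$, we put $\Delta(L)=\A L\A^*-\frac{\tr L}{m}I$.
\end{definition}

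\begin{lemma}\label{gauss}
Let $m\ge d$. With probability at least $1-e^{-d}$, all $2r$-rank tensors $\V,\V'$ and all elementary $L$ satisfy
\begin{align}
|\ip{\A\V}{\A\V'}-\ip\V{\V'}|&\le C\delta\|\V\|\|\V'\|,\label{G1}\\
\|\Delta(L)\|&\le C\mu,\label{G2}\\
|\ip{\A\V}{\Delta(L)\A\V}-\ip\V{L\V}|&\le C\mu\delta\|\V\|^2.\label{G3}
\end{align}
\end{lemma}

\begin{proof}
A $2r$-rank tensor of norm at most $1$ is the product of a core of side $2r$ and $N$ matrices of size $n\times2r$, all of norm at most $1$. Each low-rank factor of $L$ is $UV^\top$ for two such matrices. In (\ref{G3}) we replace $L$ by its symmetric part and polarize in $\V$. In (\ref{G2}) we test against two vectors of $\mathbb R^m$. Once the positions of the identity factors are fixed, each quantity is then a multilinear form in $k\le C$ arguments ranging over unit balls. Their total dimension is $O(d)$, or $O(m)$ for (\ref{G2}). The supremum of such a form is at most twice its maximum over a product of $\frac1{2k}$-nets. It therefore suffices to treat fixed arguments with failure probability $Ce^{-t}$, where $t$ is a large constant times $d$, or times $m$ for (\ref{G2}).

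Since $\|L\|\le1$ and $\|L\|_F^2\le2D$, the bounds (\ref{G1}) and (\ref{G2}) follow from (T1). For (\ref{G3}), fix an arbitrary unit tensor $\V$ and put $\vy=\A\V$. Conditionally on $\vy$, we can write
\[
\A^*\vy=a\V+\frac{\|\vy\|}{\sqrt m}\,\bm\xi,\qquad a=\|\vy\|^2-\frac{\|\vy\|}{\sqrt m}\ip\V{\bm\xi},
\]
with $\bm\xi$ standard Gaussian in $\mathbb T$. For symmetric $L$ this gives
\[
\ip\vy{\Delta(L)\vy}=a^2\ip\V{L\V}+\frac{2a\|\vy\|}{\sqrt m}\ip{L\V}{\bm\xi}+\frac{\|\vy\|^2}m\bigl(\ip{\bm\xi}{L\bm\xi}-\tr L\bigr).
\]
With the required probability, $\|\vy\|\le C$, $|a-1|\le C\delta$, the middle term is $O(\delta)$, and the last term is $O((\sqrt{Dd}+d)/m)=O(\mu\delta)$.
\end{proof}

We record two consequences of (\ref{G2}). First, $K_P$ is a combination of elementary operators with coefficients of total size at most $C$. Hence
\begin{equation}\label{gamma}
\Gamma_P=(1+\theta)I+\tau\Delta(K_P),\qquad 0\le\theta\le C\tau\mu^2,\qquad\|\Delta(K_P)\|\le C\mu,
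\end{equation}
where $\theta=\tau\tr K_P/m$ does not depend on $P$. Second, for any tuples $P,P'$,
\begin{equation}\label{slab}
\|\A\W\|\le C\mu\|\W\|\qquad\text{for all }\W\in\range\bar P+\range\bar P'.
\end{equation}
Indeed, let $\tilde P_i$ project onto $\range P_i+\range P_i'$. Then $\W$ lies in the range of the projection $I-\prod_i(I-\tilde P_i)$, which has trace at most $2ND$ and is a signed sum of $2^N-1$ elementary operators.

\begin{lemma}\label{conv}
Assume (\ref{window})--(\ref{G2}). Then every sequence generated by Algorithm 3.1 converges to a fixed point.
\end{lemma}

\begin{proof}
By Lemma \ref{descent}, (\ref{value}) and (\ref{slab}),
\[
\Phi(\X^k)-\Phi(\X^{k+1})\ge\tfrac1{4\tau}\|\X^{k+1}-\X^k\|^2\qquad(k\ge1).
\]
Thus $\A\X^k$ and $\X^k-\Pi_N\X^k$ are bounded, where $\Pi_N$ belongs to $P^k$. Applying (\ref{G1}) to $\Pi_N\X^k$ shows that $\X^k$ is bounded. The minimizing property of $\X^{k+1}$ gives $\Y^k-\X^{k+1}\in\partial\varphi(\X^{k+1})$, that is, $B(\X^k-\X^{k+1})\in\tau\,\partial\Phi(\X^{k+1})$. Along a subsequence, $(\Y^k,P^{k+1})$ tends to a pair $(\Y,P)$ with $P$ leading for $\Y$, and then $\Phi(\X^{k+1})\to\Phi(\bar P\Y)$ by (\ref{value}). So (T3) shows that $\X^k\to\bar P\Y$, and this limit is a fixed point.
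\end{proof}

The next lemma is the central step, and the only one that uses the lower bound on $\tau$.

\begin{lemma}\label{curv}
Assume (\ref{window})--(\ref{G3}). Let $\X\ne\X^*$ be a fixed point, with $P$ and $\Z$ as in (\ref{fixed}). There is a smooth curve $(P(t),\Z(t))$ through $(P,\Z)$ along which
\[
\frac{\mathrm d^2}{\mathrm dt^2}\,h(P(t),\Z(t))\Big|_{t=0}\le-c\tau\|\X^*-\Z\|^2<0 .
\]
\end{lemma}

\begin{proof}
Put $\E=\X^*-\Z$, so that $\ve=\Gamma_P^{-1}\A\E$, and put $\G=\A^*\ve$. If $\E=0$, then $\X=\X^*$. So we may rescale to $\|\E\|=1$. By (\ref{G1}) and (\ref{gamma}), $\|\ve\|\le2$ and $\|(1+\theta)\ve-\A\E\|\le C\tau\mu$. Thus every $2r$-rank tensor $\V$ satisfies
\begin{equation}\label{E1}
|(1+\theta)\ip\G\V-\ip\E\V|\le C(\delta+\tau\mu)\|\V\|\le C\sqrt{\eps\tau}\,\|\V\|.
\end{equation}
Let $L$ be a traceless combination of elementary operators, with coefficients of total size at most $C$. Then $\A L\A^*=\Delta(L)$, and (\ref{G2}) and (\ref{G3}) give
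\begin{equation}\label{E2}
\|\A L\G\|\le C\mu,\qquad|(1+\theta)^2\ip\G{L\G}-\ip\E{L\E}|\le C(\mu\delta+\tau\mu^2)\le C\eps .
\end{equation}

Since $\Pi_N\G=0$, taking $\V=\Pi_N\E$ in (\ref{E1}) yields $\|\Pi_N\E\|\le C\eps$. Also $(I-\Pi_N)\E=(I-\Pi_N)\X^*$ and $I-\Pi_N\preceq\sum_iQ_i$. Hence some mode $i$ satisfies
\begin{equation}\label{mode}
\|Q_i\X^*\|^2\ge\frac1{2N}.
\end{equation}
Choose an orthogonal projection $P_i^*$ of rank $r$ with $P_i^*\X^*=\X^*$. Put $Q_i^*=I-P_i^*$ and $s=\|Q_i^*\Z\|$, and note that $Q_i^*\E=-Q_i^*\Z$.

We rotate mode $i$ so that the \emph{acceleration} of $P_i$ equals $P_i^*-P_i$. The matrices $P_iQ_i^*P_i$ and $Q_iP_i^*Q_i$ have the same nonzero eigenvalues $\sin^2\vartheta_l$, where the $\vartheta_l$ are the nonzero principal angles between $\range P_i$ and $\range P_i^*$. Let $\bm u_l\in\range P_i$ and $\bm v_l\in\range Q_i$ be corresponding orthonormal eigenvectors, and put $\Xi=2^{-1/2}\sum_l\sin\vartheta_l\,\bm v_l\bm u_l^\top$. Then
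\[
\Xi=Q_i\Xi P_i,\qquad2\,\Xi^\top\Xi=P_iQ_i^*P_i,\qquad2\,\Xi\Xi^\top=Q_iP_i^*Q_i .
\]
Define the orthogonal matrices
\[
O_i(t)=\exp\Bigl(t(\Xi-\Xi^\top)+\tfrac{t^2}2(Q_iP_i^*P_i-P_iP_i^*Q_i)\Bigr).
\]
Set $P_i(t)=O_i(t)P_iO_i(t)^\top$ and $\Z(t)=O_i(t)\Z$, and keep the other projections fixed. At $t=0$,
\begin{align*}
\dot P_i&=\Xi+\Xi^\top,&\ddot P_i&=2\,\Xi\Xi^\top-2\,\Xi^\top\Xi+Q_iP_i^*P_i+P_iP_i^*Q_i=P_i^*-P_i,\\
\dot\Z&=\Z\times_i\Xi,&\ddot\Z&=-Q_i^*\Z+\tfrac12P_iQ_i^*\Z .
\end{align*}
The operator $K_P$ is affine in $P_i$. Precisely, $K_P=K_0+P_iW$, where $K_0$ and $W$ act on the other modes and the eigenvalues of $W$ are the numbers $\kappa_{j+1}-\kappa_j\in[\frac1N,N]$. Thus (\ref{E2}) applies to $\dot K=\dot P_iW$ and to $\ddot K=(P_i^*-P_i)W$. Differentiating (\ref{reduced}) twice, we obtain
\begin{equation}\label{second}
\ddot h=\bigl\|\Gamma_P^{-1/2}\A(\dot\Z+\tau\dot K\G)\bigr\|^2-\ip\G{\ddot\Z}-\tfrac\tau2\ip\G{\ddot K\G}.
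\end{equation}
We bound the three terms in turn.
\begin{itemize}
\item[(a)] (\textbf{The first term.}) The tensor $\dot\Z$ is $r$-rank and $\|\dot\Z\|^2=s^2/2$. By $\Gamma_P\succeq I$, (\ref{G1}) and (\ref{E2}), the term is at most
\[
(\|\A\dot\Z\|+C\tau\mu)^2\le(\tfrac12+C\eps)s^2+C\sqrt{\eps\tau}\,s+C\eps\tau .
\]
\item[(b)] (\textbf{The second term.}) The tensor $P_iQ_i^*\Z$ lies in $\range\Pi_N$, so it is orthogonal to $\G$. Moreover, $\ip\E{Q_i^*\Z}=-s^2$. By (\ref{E1}),
\[
-\ip\G{\ddot\Z}=\ip\G{Q_i^*\Z}\le-(1-C\eps)s^2+C\sqrt{\eps\tau}\,s .
\]
\item[(c)] (\textbf{The third term.}) Since $Q_i\E=Q_i\X^*$, inequality (\ref{mode}) gives
\[
\ip\E{\ddot K\E}=\ip{Q_i\E}{WQ_i\E}-\ip{Q_i^*\E}{WQ_i^*\E}\ge\frac1{2N^2}-Ns^2 .
\]
By (\ref{E2}), the term is at most $-\tau/(5N^2)+C\eps s^2+C\eps\tau$.
\end{itemize}
Substituting (a), (b) and (c) into (\ref{second}), we conclude that
\[
\ddot h\le-\tfrac14s^2+C\sqrt{\eps\tau}\,s+C\eps\tau-\frac\tau{5N^2}\le C\eps\tau-\frac\tau{5N^2}\le-c\tau .\qedhere
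\]
\end{proof}

We now pass from curvature to dynamics. Let $\mathbb U_0$ be the set of $\Y$ with $\sigma_r(\Y_{<i>})>\sigma_{r+1}(\Y_{<i>})$ for all $i$. Its complement is a closed semialgebraic set of codimension at least two, because a repeated singular value is a condition of codimension two. So $\mathbb U_0$ is connected. The convex function $\psi(\Y)=\frac12\max_P\ip\Y{\bar P\Y}$ is analytic on $\mathbb U_0$. Its gradient $T(\Y)$ is the averaged truncation, and its Hessian $H(\Y)$ is positive semidefinite. On $\mathbb U_0$ the algorithm becomes
\[
\Y^{k+1}=F(\Y^k),\qquad F(\Y)=BT(\Y)+\tau\A^*\vb .
\]
The Jacobian $BH$ has the same eigenvalues as $H^{1/2}BH^{1/2}$. We call $\Y\in\mathbb U_0$ \emph{unstable} if $F(\Y)=\Y$ and one of these eigenvalues exceeds $1$ in modulus.

\begin{lemma}\label{unstable}
In the setting of Lemma \ref{curv}, if $\Y=\X+\tau\A^*(\vb-\A\X)$ lies in $\mathbb U_0$, then it is unstable.
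\end{lemma}

\begin{proof}
By (\ref{phi}), $\varphi(\X')+\frac12\|\X'\|^2\ge\ip{\X'}{\Y'}-\psi(\Y')$ for all $\X',\Y'$, with equality at $(\X,\Y)$. Take $\X'=\X(P(t),\Z(t))=\X+t\V+O(t^2)$ and $\Y'=\Y+t\W$, with $\W$ arbitrary. Expanding $\psi$ to second order, and using Lemma \ref{elim} and (\ref{fixed}), we find
\begin{align*}
\tau\bigl(h(P(t),\Z(t))-h(P,\Z)\bigr)&\ge\tau\bigl(\Phi(\X')-\Phi(\X)\bigr)\\
&\ge\tfrac{t^2}2\bigl(2\ip\V\W-\ip\W{H\W}-\ip\V{B\V}\bigr)+o(t^2).
\end{align*}
Add the inequalities for $t$ and $-t$. By Lemma \ref{curv}, the last bracket is negative for every $\W$. This forces $\V\perp\ker H$, so we may choose $\W$ with $H\W=\V$. Then $\bm z=H^{1/2}\W$ satisfies $\|\bm z\|^2<\ip{\bm z}{H^{1/2}BH^{1/2}\bm z}$.
\end{proof}

The usual argument that almost every orbit avoids unstable points \cite{lee} requires an invertible Jacobian. Here $H$ has rank $O(D)$, which may be far below $n^N$, and $F$ is not smooth outside $\mathbb U_0$. The following lemma deals with both difficulties.

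\begin{lemma}\label{generic}
Fix $\X^*$ and any $\tau>0$. For almost every $\A$, the following hold for almost every $\X^0$.
\begin{itemize}
\item[(i)] The sequence $\Y^k$ does not converge to an unstable point.
\item[(ii)] If $\X^k\to\X$ and $\A\X\ne\vb$, then $\lim\Y^k\in\mathbb U_0$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $q$ be the maximal rank of $H$, and let $\mathbb U\subset\mathbb U_0$ be the set where it is attained. This set is open, semialgebraic and of full measure. By homogeneity, $H(s\Y)=H(\Y)$ for $s>0$, and $H(\Y)\Y=T(\Y)\ne0$.
\begin{itemize}
\item[(a)] (\textbf{One step does not lose rank.}) We claim that, for almost every $\A$, almost every $\Y\in\mathbb U$ satisfies $F(\Y)\in\mathbb U$ and $\rank\bigl(H(F(\Y))BH(\Y)\bigr)=q$. By Fubini's theorem we may fix $\Y\in\mathbb U$ with $\X=T(\Y)\ne\X^*$ and let $\A$ be random. Put $\E=\X^*-\X$, $\Y'=F(\Y)$ and $\bm z=\Y'-\X=\tau\A^*\A\E$. Splitting $\mathbb R^m$ along $\A\E$ and its orthogonal complement gives
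\[
B=I-\frac{\bm z\bm z^\top}{\ip{\bm z}\E}-\tau\A_1^*\A_1 .
\]
Here $\A_1$ is a Gaussian map from $\E^\perp$ to $\mathbb R^{m-1}$ independent of $\bm z$, and $\bm z$ has a density in $\mathbb T$. Let the columns of $J$ be an orthonormal basis of $\range H(\Y)$, and consider
\[
\chi(\Y',\A_1)=\ip{\bm z}\E\,\det\bigl(J^\top H(\Y')BJ\bigr).
\]
A determinant is affine in a rank-one perturbation. So the denominator cancels, and $\chi$ is analytic for all $\Y'\in\mathbb U_0$ and all $\A_1$. At $\Y'=s\Y$ and $\A_1=0$, it equals
\[
\det(J^\top H(\Y)J)\,\bigl(\ip{s\Y-\X}\E-\|J^\top(s\Y-\X)\|^2\bigr),
\]
which is nonzero for large $s$ because $J^\top\Y\ne0$. Its domain is connected, so $\chi\ne0$ almost everywhere. Since $\Y'\in\mathbb U$ almost surely, the claim follows.

\item[(b)] (\textbf{Pulling back small sets.}) Call $\mathbb S\subset\mathbb U$ \emph{thin} if $T(\mathbb S)$ has zero $q$-dimensional Hausdorff measure. By the constant rank theorem, thin sets are Lebesgue null. Conversely, a null set is thin if it is a union of fibers of the restriction of $T$ to an open subset of $\mathbb U$. Now let $\mathbb S$ be thin. The set of $\Y\in\mathbb U$ with $F(\Y)\in\mathbb S$ or $F(\Y)\notin\mathbb U$ is null, since $T\circ F$ has locally constant rank $q$ almost everywhere by (a). It is a union of fibers of $T|_{\mathbb U}$, so it is thin. By induction, for almost every $\Y^0$ the whole orbit stays in $\mathbb U\setminus\mathbb S$. As $B$ is almost surely invertible, the same holds for almost every $\X^0$.

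\item[(c)] (\textbf{Proof of (i).}) At an unstable point, split $\mathbb T=\mathbb T_+\oplus\mathbb T_-$ according to whether the eigenvalues of $BH$ exceed $1$ in modulus. For some $\varsigma>0$ and suitable norms, $BH$ expands $\mathbb T_+$ by at least $1+3\varsigma$ and $\mathbb T_-$ by at most $1+\varsigma$. Take a closed ball in $\mathbb U_0$ around the point on which $F-BH$ is $\varsigma$-Lipschitz in the maximum of these norms. Suppose two orbits stay in the ball and initially differ by a nonzero element of $\mathbb T_+$. By induction, the $\mathbb T_+$ component of their difference remains dominant and grows by a factor at least $1+2\varsigma$ per step, which is impossible.

So the closed set of points that never leave the ball meets each translate of $\mathbb T_+$ at most once, and is null. Its intersection with $\mathbb U$ and the open ball is thin, because $F$ factors through $T$. Countably many such open balls cover the unstable points, and (b) gives (i).

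\item[(d)] (\textbf{Proof of (ii).}) By (b), we may assume that all $\Y^k$ lie in $\mathbb U$. If their limit $\Y$ does not, then $(\X,\Y)$ lies in the frontier of the graph $\{(T(\Y'),\Y'):\Y'\in\mathbb U\}$. This frontier is semialgebraic, does not depend on $\A$, and has dimension less than $n^N$. Also $\tau\A^*\A\E=\Y-\X$ and $\vy:=\A\E\ne0$, where $\E=\X^*-\X$. The derivative of $\A\mapsto\A^*\A\E$ in the direction $\vy\V^\top$ is $(\|\vy\|^2I+\A^*\vy\,\E^\top)\V$, and this operator is invertible because $\ip{\A^*\vy}\E>0$. So, for each $(\X,\Y)$, the possible $\A$ form a set of codimension $n^N$. Their union over the frontier has positive codimension, and is null.\qedhere
\end{itemize}
\end{proof}

We need one more computation. Suppose that all unfoldings of $\X^*$ have rank exactly $r$, and let $P$ be leading for $\X^*$. At a matrix of rank $r$, the derivative of $R_r$ is the orthogonal projection onto the tangent space of the rank-$r$ matrices. Therefore
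\begin{equation}\label{hess}
H(\X^*)=\bar P+\frac1N\sum_{i=1}^N\Theta_i,
\end{equation}
where $\Theta_i$ projects onto $\{\X^*\times_iQ_iM:M\in\mathbb R^{n\times n}\}$, a subspace of the range of $Q_i\prod_{j\ne i}P_j$. So the eigenvalues of $H(\X^*)$ lie in $\{0,\frac1N,\dots,1\}$, its range is that of $\bar P$, and its eigenspace for $1$ consists of $2r$-rank tensors.

We can now prove the main theorem.

\begin{theorem}\label{main}
There is $\eps>0$, depending only on $N$, with the following property. Let $\X^*$ be any $r$-rank tensor, and suppose that
\[
\frac d{\eps m}\le\tau\le\frac{\eps m}{m+D}.
\]
Then, with probability at least $1-e^{-d}$ over $\A$, the sequence generated by Algorithm 3.1 converges to $\X^*$ for Lebesgue almost every $\X^0\in\mathbb T$. Moreover, if all unfoldings of $\X^*$ have rank exactly $r$, then for these starting points
\[
\limsup_{k\to\infty}\|\X^k-\X^*\|^{1/k}\le1-\tau/4 .
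\]
\end{theorem}

\begin{proof}
Take $\A$ as in Lemmas \ref{gauss} and \ref{generic}, and $\X^0$ as in Lemma \ref{generic}. By Lemma \ref{conv}, $\X^k$ tends to a fixed point $\X$. If $\A\X\ne\vb$, then $\lim\Y^k$ lies in $\mathbb U_0$ by Lemma \ref{generic}(ii). It is then unstable by Lemma \ref{unstable}, contrary to Lemma \ref{generic}(i). Hence $\A\X=\vb$ and $\X=\bar P\X$. So $\X$ is $r$-rank, and (\ref{G1}) gives $\X=\X^*$.

For the rate, put $H=H(\X^*)$ and $M=H^{1/2}BH^{1/2}$. By (\ref{slab}), $M\succeq0$. Decompose any $\V$ as $\V_0+\V_1$, where $H\V_0=\V_0$ and $\V_1$ is orthogonal to this eigenspace. By (\ref{hess}), (\ref{G1}) and (\ref{slab}),
\begin{align*}
\ip\V{(I-M)\V}&=\ip\V{(I-H)\V}+\tau\|\A H^{1/2}\V\|^2\\
&\ge\tfrac1N\|\V_1\|^2+\tfrac\tau2\|\A\V_0\|^2-C\eps\|\V_1\|^2\ge\tfrac\tau4\|\V\|^2 .
\end{align*}
Thus the Jacobian of $F$ at $\X^*$ has spectral radius at most $1-\tau/4$, which gives the rate.
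\end{proof}

\textbf{Remark:} Since $d\le2D$, the single step size $\tau=\frac\eps4\sqrt{d/D}$ works for every $m\ge4\eps^{-2}\sqrt{dD}$. For $m\le D$, the largest step in the window gains a digit of accuracy every $O(D/m)$ iterations, asymptotically. So $D$ bounds the product of the measurements and the iterations per digit, and either can be traded for the other.

\section{Nonconvergence Results}

In this section, we examine step sizes outside the window. Large steps fail for a local reason.

\begin{theorem}\label{large}
Let all unfoldings of $\X^*$ have rank exactly $r$, and let $\tau>4m/D$. With probability at least $1-Ne^{-mD/16}$, the set of starting points from which Algorithm 3.1 converges to $\X^*$ has measure zero.
\end{theorem}

\begin{proof}
Let $P$ and $H=H(\X^*)$ be as in (\ref{hess}). Each $m\tr(\A P_i\A^*)$ is chi-squared with $mD$ degrees of freedom, so it is below $mD/2$ with probability at most $e^{-mD/16}$. Outside these events, $\|\A H\A^*\|\ge\frac1m\tr(\A\bar P\A^*)\ge D/(2m)$. Since $H\preceq I$, the operator $H-\tau H^{1/2}\A^*\A H^{1/2}$ then has an eigenvalue below $-1$. So $\X^*$ is unstable, and Lemma \ref{generic}(i) applies.
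\end{proof}

Small steps fail for a global reason. We compare the problem with one in which $\vb$ is independent of the measurement map, and show that the best fits of this pure noise problem survive as traps. To bound the set of nearly best fits we perturb the data by an independent copy, an idea used for Gaussian fields in \cite{ch,dez}.

\begin{theorem}\label{small}
There is $\eps>0$, depending only on $N$, with the following property. Let $r=1$ and $\X^*\ne0$, and suppose that
\[
n/\eps\le m\le\eps D,\qquad0<\tau\le\eps\min\{n/m,\ m/D\}.
\]
Then, with probability at least $0.9$, there is a nonempty open set of starting points for which
\[
\|\X^k-\X^*\|\ge0.9\,\|\X^*\|\qquad\text{for all }k\ge1 .
\]
\end{theorem}

\begin{proof}
The hypotheses imply that $n$ is large when $\eps$ is small, and that
\[
\delta^2\le2\eps,\qquad\tau\le\eps\delta^2,\qquad\tau\mu^2\le2\eps,\qquad\tau\mu\le2\eps\delta .
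\]
By scaling and orthogonal invariance, we may take $\X^*=\bm x_1\otimes\cdots\otimes\bm x_N$ with $\bm x_i=\bm\zeta_i/\|\bm\zeta_i\|$ and independent standard Gaussian vectors $\bm\zeta_i$. Independently, draw a Gaussian map $\A_0$ and a vector $\vb\sim\mathcal N(0,I/m)$, and set
\begin{equation}\label{couple}
\A\X=\A_0\X+\ip{\X^*}\X\,(\vb-\A_0\X^*).
\end{equation}
Given $\X^*$, the map $\A$ has the required distribution, and $\A\X^*=\vb$. Let $g_0$ be the function of Lemma \ref{elim} for $(\A_0,\vb)$, and let $g_*=\min g_0$. For tuples $P,P'$, let $\U$ be a unit tensor spanning $\range\Pi_N$, and put
\[
\alpha(P)=\max_i\|P_i\bm x_i\|,\qquad\rho(P,P')=\max_i\|P_i-P_i'\| .
\]
Finally, with a constant $C_1\ge1$ to be fixed in (b), define
\[
\eta=\eps^{1/(2N)}\delta^{1/(N-2)},\qquad\gamma=(\eta\delta/C_1)^2,\qquad\mathbb S=\{P:g_0(P)\le g_*+\gamma\}.
\]
Since $\delta^2\ge n^{2-N}/\eps$, we have $\eta\to0$ and $\eta\sqrt n\to\infty$ uniformly as $\eps\to0$.

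Let $\Omega$ be the event that $\A_0$ satisfies (\ref{G1}) and (\ref{G2}), that $\frac12\le\|\vb\|\le2$, and that
\[
|\ip\vb{\A_0\V}|\le C\delta\|\V\|,\qquad|\ip\vb{\Delta_0(L)\vb}|\le C\mu\delta,\qquad\max_P|\ip\vb{\A_0\U}|\ge c\delta
\]
for all $2$-rank $\V$ and elementary $L$, where $\Delta_0$ is formed with $\A_0$. Given $\vb$, the tensor $\A_0^*\vb$ is $\|\vb\|/\sqrt m$ times a standard Gaussian. So the first two bounds follow from the net argument of Lemma \ref{gauss}, and the third from the norm of a single fiber. Thus $\Omega$ has probability at least $1-Ce^{-cn}$, and it depends only on $(\A_0,\vb)$. Except when taking expectations in (b), we work on $\Omega$ and assume that $\A$ satisfies (\ref{G1})--(\ref{G3}). A tilde will refer to either of the maps $\A$ and $\A_0$. For both,
\begin{equation}\label{both}
|\ip\vb{\tilde\A\V}|\le|\ip{\X^*}\V|+C\delta\|\V\|,\qquad|\ip\vb{\tilde\Delta(K_P)\vb}|\le C(1+\mu\delta).
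\end{equation}

\begin{itemize}
\item[(a)] (\textbf{Expansion of $h$.}) By (\ref{gamma}), $(1+\theta)\tilde\Gamma_P^{-1}=I-\frac\tau{1+\theta}\tilde\Delta(K_P)+O(\tau^2\mu^2)$. Together with (\ref{both}), this gives, for all $P$ and all real $\lambda$,
\begin{equation}\label{expand}
\bigl|2(1+\theta)\tilde h(P,\lambda\U)-\|\vb-\lambda\tilde\A\U\|^2\bigr|\le C\eps(\delta^2+\lambda^2).
\end{equation}
Minimizing over $\lambda$ for $\tilde\A=\A_0$, we get $\max g_0-g_*\le C\delta^2$ and $2(1+\theta)g_*\le\|\vb\|^2-c\delta^2$. Since $\gamma\le\eta^2\delta^2$, another use of (\ref{expand}) shows that
\begin{equation}\label{lambda}
\tilde h(P,\lambda\U)\le g_*+\gamma\ \text{ and }\ |\ip\vb{\tilde\A\U}|\le C\delta\quad\Longrightarrow\quad|\lambda|\ge c\delta .
\end{equation}

\item[(b)] (\textbf{The set $\mathbb S$ is nearly orthogonal to $\X^*$.}) Let $\Z_P$ and $\ve_P$ be the optimal $\Z$ and its residual (\ref{reduced}) for $\A_0$. As a function of $\vb$, $g_0(P;\vb)$ is a quadratic form with values in $[0,\frac12\|\vb\|^2]$ and gradient $\ve_P$. Let $\vb'$ be an independent copy of $\vb$, and $\vb_t=(\vb-t\vb')/\sqrt{1+t^2}$ for $t>0$. Then
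\[
(1+t^2)\,g_0(P;\vb_t)=g_0(P;\vb)-t\ip{\vb'}{\ve_P}+t^2g_0(P;\vb').
\]
Minimize over $P\in\mathbb S$ and take expectations. Since $\vb$, $\vb'$ and $\vb_t$ have the same law,
\[
\mathbb E\sup_{P\in\mathbb S}\ip{\vb'}{\ve_P}\le\gamma/t+t\,\mathbb E(\max g_0-g_*)\le\gamma/t+Ct\delta^2 .
\]
In the last step, the complement of $\Omega$ contributes at most $Ce^{-cn}\le C\delta^2$ to the expectation. Taking $t=\sqrt\gamma/\delta$ gives the bound $C\delta\sqrt\gamma$.

On $\Omega$, let $P,P'\in\mathbb S$ and $\rho=\rho(P,P')$. By (\ref{lambda}), $\|\Z_P-\Z_{P'}\|\ge\max_i\|Q_i'\Z_P\|\ge c\delta\rho$. On the other hand, with $\Gamma_P$ formed from $\A_0$,
\[
\A_0(\Z_{P'}-\Z_P)=\Gamma_P(\ve_P-\ve_{P'})+\tau\Delta_0(K_P-K_{P'})\ve_{P'} .
\]
Changing one projection at a time and using (\ref{G2}), we bound the last term by $C\tau\mu\rho\le C\eps\delta\rho$. Hence $\|\ve_P-\ve_{P'}\|\ge c\delta\rho$.

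The increments of the centered process $\|P_i\bm\zeta_i\|-\sqrt{2/\pi}$ are at most $\|(P_i-P_i')\bm\zeta_i\|$. Their $\psi_2$-norms are thus at most $C\rho\le C\delta^{-1}\|\ve_P-\ve_{P'}\|$. We apply (T2) conditionally on $(\A_0,\vb)$. As the conditional mean of $\sup_{\mathbb S}\ip{\vb'}{\ve_P}$ is nonnegative, this gives
\[
\mathbb E\Bigl[\mathbf 1_\Omega\sup_{P\in\mathbb S}\|P_i\bm\zeta_i\|\Bigr]\le1+C\sqrt{m\gamma}\le1+C\eta\sqrt n/C_1 .
\]
Also $\|\bm\zeta_i\|\ge\sqrt n/2$ with probability at least $1-e^{-cn}$. Fix $C_1$ large, and then take $\eps$ small. By Markov's inequality, with probability at least $0.95$,
\begin{equation}\label{ortho}
\alpha(P)\le\eta\qquad\text{for all }P\in\mathbb S .
\end{equation}
We assume this from now on. All our assumptions hold together with probability at least $0.9$.

\item[(c)] (\textbf{Comparison of $g$ and $g_0$.}) Fix $P$ and write $\alpha=\alpha(P)$. Let $\X=\lambda\U+\tau K_P\tilde\A^*\ve$ be the minimizer of $\tilde\Phi_P$ supplied by Lemma \ref{elim}. Comparing $\lambda$ with $0$ in (\ref{expand}) gives $|\lambda|\le C(\delta+\alpha^N)$. Then (\ref{gamma}) gives $\|(1+\theta)\ve-\vb\|\le C(\delta+\alpha^N)$. The tensor $K_P\X^*$ is $2$-rank. Since $\|(I-\Pi_0)\X^*\|\le C\alpha$, it satisfies $\|K_P\X^*\|\le C\alpha$ and $\ip{\X^*}{K_P\X^*}\le C\alpha^2$. By (\ref{both}),
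\[
|\ip{\X^*}\X|\le|\lambda|\alpha^N+\tau|\ip\ve{\tilde\A K_P\X^*}|\le C\omega(\alpha),
\]
where $\omega(\alpha)=\delta\alpha^N+\alpha^{2N}+\tau\delta\alpha+\tau\alpha^2$. By (\ref{couple}), exchanging $\A$ and $\A_0$ changes the residual of $\X$ by at most $C\omega(\alpha)$. Using this for both choices of $\tilde\A$, we get $|g(P)-g_0(P)|\le C\omega(\alpha)$.

The definition of $\eta$ and the bound $\tau\le\eps\delta^2$ give $\omega(2\eta)\le C\eps^{1/(2N)}\eta^2\delta^2$ and $\tau\delta\le\eta$. So, for small $\eps$,
\begin{equation}\label{compare}
|g(P)-g_0(P)|\le\begin{cases}\gamma/4,&\alpha(P)\le2\eta,\\ C\alpha(P)^2,&\alpha(P)\ge2\eta .\end{cases}
\end{equation}

\item[(d)] (\textbf{An invariant set.}) Call $(\X,P)$ \emph{trapped} if $\Phi_P(\X)<g_*+\gamma/2$ and $\alpha(P)<2\eta$. For such a pair, (\ref{compare}) gives $P\in\mathbb S$, and so $\alpha(P)\le\eta$ by (\ref{ortho}). Write $\Pi_N\X=\lambda\U$. Since $\eta^N\le\delta$, Lemma \ref{elim}, (\ref{both}) and (\ref{lambda}) give $|\lambda|\ge c\delta$. From $\Phi_P(\X)\le C$ we get $\|\X-\lambda\U\|\le C\sqrt\tau\le C\sqrt\eps\,\delta$ and $\|\vb-\A\X\|\le C$. By (\ref{slab}) and duality, every unfolding of $\tau\A^*(\vb-\A\X)$ has operator norm at most $C\tau\mu\le C\eps\delta$.

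Now let $\Y,P',\X'$ be as in Lemma \ref{descent}. The preceding bounds show that every unfolding of $\Y$ has $\sigma_1^2-\sigma_2^2\ge c\delta^2$. Hence $\|P_i'\Y\|^2-\|P_i\Y\|^2\ge c\delta^2\|P_i-P_i'\|^2$. By Lemma \ref{descent} and (\ref{slab}),
\[
\Phi_P(\X)-\Phi_{P'}(\X')\ge c\delta^2\rho(P,P')^2/\tau\ge c\rho(P,P')^2/\eps .
\]
Suppose that $\alpha'=\alpha(P')\ge2\eta$. Then $\rho(P,P')\ge\alpha'-\eta\ge\alpha'/2$. By (\ref{compare}), the left-hand side is at most $\gamma/2+C\alpha'^2\le C\alpha'^2$. This is impossible for small $\eps$. Therefore $(\X',P')$ is trapped.
\end{itemize}

It remains to find an open set of starting points. Let $P$ minimize $g_0$, and let $\X$ minimize $\Phi_P$. This pair is trapped by (\ref{ortho}) and (\ref{compare}), and so is each of its possible successors by (d). By (\ref{value}), the two strict inequalities for a successor involve continuous functions of $(\Y,P')$. Moreover, limits of leading tuples are leading. By compactness, all successors of every $\X^0$ close to $\X$ are trapped as well. For these starting points and all $k\ge1$, the projection $\Pi_0$ of $P^k$ annihilates $\X^k$, and
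\[
\|\X^k-\X^*\|\ge\|\Pi_0\X^*\|\ge(1-4\eta^2)^{N/2}\ge0.9 .\qedhere
\]
\end{proof}

\textbf{Remark:} For $r=1$ and large $n$, three choices of the step size lead to three exponents.
\begin{itemize}
\item Steps in the range $\frac12<\tau<\frac32$ of \cite{zyh} fail for $m\le n^{N-1}/8$.
\item The majorization step $\tau=m/n^N$, which is of the order of $\|\A\|^{-2}$, has traps for $Cn\le m\le cn^{(N+1)/2}$. It succeeds from almost every starting point for $Cn^{(N+1)/2}\le m\le cn^N$.
\item The step $\tau=cn^{1-N/2}$ succeeds from almost every starting point for all $m\ge Cn^{N/2}$.
\end{itemize}

\section{Conclusions}

In this paper, we studied how many Gaussian measurements the averaged hard thresholding algorithm for MnRA needs, as a function of its step size. The analysis leads to the following conclusions.
\begin{itemize}
\item Averaging the projections escapes the barrier that limits averaged nuclear norms. With a suitable constant step, $O(\sqrt{dD})$ measurements give exact recovery from almost every starting point, for any condition number and any upper bound $r$ on the ranks.
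\item The step size is a parameter of the model as well as of the method. Steps above $Cd/m$ and within the stable range turn every spurious fixed point into a saddle, whereas steps above $4m/D$ destabilize the true tensor.
\item A smaller step is not always safer. For rank one, both ends of the window are sharp up to constant factors.
\end{itemize}

Some questions remain open. We have proved the sharpness of the lower end only for $r=1$. We have not bounded the number of iterations before the linear rate sets in, and our results do not cover the particular starting point $\X^0=0$. It would also be worthwhile to find the corresponding window for noisy measurements and for tensor completion.

\end{document}
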